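# A Lower Bound for Double Projection Algorithms That Use Signed Combinations of Nearby Operator Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double projection algorithms move along a linear combination of a few values of the operator. We ask whether a better combination can improve their worst-case residual rate $N^{-1/2}$ on monotone Lipschitz problems. We allow any fixed number $s$ of nested trial points per iteration, and real coefficients of either sign chosen with full knowledge of the problem. We require that the coefficients defining the trial points be bounded by $T$, and that the combination weights and intermediate residuals be bounded by $Q$. For each $N,T,Q$ we construct one unconstrained monotone problem, in high dimension, on which every such run has residual at least $T^{-1}N^{-1/2}\log^{-C_s}(NTQ)$ for $N$ iterations. For fixed $T$ and polynomial $Q$, the extragradient method is therefore optimal in this class up to logarithmic factors. The same class almost reaches the rate $N^{-1}$ on skew-symmetric affine problems.

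## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $f:\mathbb R^n\to\mathbb R^n$ be monotone and Lipschitz continuous. The problem VI$(C,f)$ asks for $x^*\in C$ with

$$\langle f(x^*),y-x^*\rangle\ge0\qquad\forall y\in C. \tag{1}$$

Its solutions are the zeros of $r_\mu(x)=x-\Pi_C(x-\mu f(x))$, where $\mu>0$.

The extragradient method [2] has led to many projection methods that differ mainly in their search direction [3–6]. Zheng [1] gathered these directions in the following scheme.

**Algorithm 1.** Given $x^k$, find $y^k=x^k-\eta_kr_\mu(x^k)$ with $\eta_k\in(0,1]$ by a line search. Obtain $x^{k+1}$ by projecting $x^k$ onto the intersection of $C$ with a half-space whose normal is

$$d^k=\alpha\eta_kr_\mu(x^k)+\beta f(x^k)+\omega\mu f(y^k). \tag{2}$$

In [1] the parameters $\alpha,\beta,\omega$ are nonnegative constants. That paper closes by asking how the direction should be chosen and whether other combinations exist. We study whether another combination can improve the worst-case order of convergence.

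For $C=\mathbb R^n$, the extragradient method gives $\|f(x^N)\|=O(N^{-1/2})$ [7, 8]. Methods that remember $x^0$ attain the optimal rate $O(N^{-1})$ [9]. Golowich et al. [10] showed that $N^{-1/2}$ cannot be improved by memoryless methods with a fixed number of evaluations and *constant* coefficients. Their examples are affine.

With variable coefficients the situation changes. Wu et al. [11] obtained $O(N^{-1+\epsilon})$ for skew-symmetric affine maps, and asked about nonlinear problems. On affine maps their method is a combination of type (2) with a short trial step and with $\beta$ sometimes negative (Example 17). Negative steps are also known to help in saddle problems [12]. In convex minimization, long steps accelerate gradient descent even on nonquadratic problems [13]. Lower bounds for prescribed gradient steps are given in [14, 15].

We show that the gain from signed combinations is lost on nonlinear monotone maps. Theorem 14 covers every explicit $s$-stage step with scalar real coefficients. The hard map is fixed before the coefficients are chosen, so the theorem applies to line searches, randomized rules and choices made with hindsight. The lower bound is

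$$\min_{k\le N}\|f(x^k)\|\ge \frac1{T\sqrt N\,\log^{C_s}(NTQ)}.$$

Here $T$ bounds the coefficients of the trial points, and $Q$ bounds the weights and the intermediate residuals. The bound $Q$ costs only a logarithm. The bound $T$ is a real restriction: the theorem does not settle the case of long trial steps. The dimension of the example depends on $s,N,T,Q$.

The proof has three parts.

1. A run that is fast on linear rotations must contain a chain of steps with large weights. We detect it by averaging the logarithm of the iteration polynomial, as in the lower bound of [11]. Selected long steps also drive the lower bounds in [14, 15].
2. We construct a monotone system which, while driven by a rotation, is displaced by every such step, whatever its current state. This uses a Lipschitz retraction of the Hilbert ball onto its sphere [16].
3. Each displacement starts new rotations, which drive further copies of the system. Positivity of the Fejér kernel prevents negative steps from cancelling them. The residual therefore grows geometrically along the chain.

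Section 2 collects four lemmas. Section 3 introduces the general algorithm and analyzes its steps. Section 4 constructs the hard map and proves the lower bound. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

Fix an integer $s\ge2$. Constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $s$. We write $[m]=\{1,\dots,m\}$, $\mathrm i=\sqrt{-1}$ and $\mathcal H=\ell^2$. Hilbert spaces are real, and $\mathbb C$ is identified with $\mathbb R^2$.

Let $e$ be a symmetric nonnegative function on $[m]^2$. For $u\in\mathbb R^m$ and $S\subset[m]$, put

$$u(S)=\sum_{i\in S}u_i,\qquad e(S)=\min\{e(i,j):i\in S,\ j\in[m]\setminus S\}.$$

Define the seminorms

$$|u|_e=\max_{\emptyset\ne S\subset\{2,\dots,m\}}|u(S)|\,e(S),\qquad \|u\|_e=|u([m])|+|u|_e,$$

with $|u|_e=0$ if $m=1$. The first lemma is a standard spanning tree estimate.

**Lemma 2.** *If vectors $\varphi_i$ satisfy $\|\varphi_i-\varphi_j\|\le e(i,j)$, then $\|\sum_i u_i(\varphi_i-\varphi_1)\|\le m|u|_e$.*

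*Proof.* Root a minimum spanning tree for $e$ at $1$. For $i\ne1$, let $i'$ be its parent and $S_i$ the subtree rooted at $i$. The sum equals $\sum_{i\ne1}u(S_i)(\varphi_i-\varphi_{i'})$. Minimality of the tree gives $e(i,i')=e(S_i)$. ∎

**Lemma 3.** *There are linear isometric embeddings $U(z):\mathcal H\oplus\mathcal H\to\mathcal H$, Lipschitz in $z\in\mathcal H$ for the operator norm, such that the range of $U(z)$ is orthogonal to $z$ whenever $\|z\|\ge1$.*

*Proof.* In every infinite-dimensional normed space there is a Lipschitz retraction $\mathcal R$ of the closed unit ball onto the unit sphere. This is the theorem of Benyamini and Sternfeld [16], which extends work of Nowak.

Take an integer $m\ge\operatorname{Lip}\mathcal R$. Let $\bar z$ be the projection of $z$ onto the unit ball, and put $u_j=\mathcal R(j\bar z/m)$ for $0\le j\le m$. Then $\|u_j+u_{j-1}\|\ge1$. Let $O_j$ be twice the orthogonal projection onto $\mathbb R(u_j+u_{j-1})$ minus the identity. This operator is orthogonal, is Lipschitz in $z$, and maps $u_{j-1}$ to $u_j$.

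The vector $u_0$ does not depend on $z$. Fix an isometric embedding $U_0$ into $u_0^\perp$ and set $U(z)=O_m\cdots O_1U_0$. Its range is orthogonal to $u_m$, which equals $z/\|z\|$ when $\|z\|\ge1$. ∎

**Lemma 4.** *Let $0<r_1<r_0$. There are $\gamma\asymp\log^{-1/2}(4r_0/r_1)$ and a 1-Lipschitz map $\Phi:\mathcal H\times\mathbb C\to\mathcal H$, with $\|\Phi\|\le r_0$, having the following property. If $m\le s$ and $e(i,j)=\|q_i-q_j\|\le r_0$ for $i,j\in[m]$, then*

$$\Big\|\sum_iu_i\Phi(q_i)\Big\|\ge\gamma\Big(|u|_e-r_1\sum_i|u_i|\Big)\qquad\forall u\in\mathbb R^m.$$

*Proof.* Let $\phi$ be the Gaussian embedding [17], so that $\langle\phi(q),\phi(q')\rangle=\exp(-\|q-q'\|^2)$. The map $\Psi=(1\oplus\phi)^{\otimes s^2}$ has norm and Lipschitz constant $O(1)$.

Suppose $0<\tau\le e(S)$, and put $k_j(q)=\exp(-\|q-q_j\|^2/\tau^2)$. The function

$$1-\prod_{i\in S}\Big(1-\prod_{j\notin S}\frac{1-k_j(q)}{1-k_j(q_i)}\Big)$$

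equals $1$ at $q_i$ for $i\in S$ and $0$ at the remaining points. It is a polynomial of degree at most $s^2$ in the $k_j$, with coefficients $O(1)$. Each monomial is the inner product of $\Psi(q/\tau)$ with a unit vector. Hence $|u(S)|\lesssim\|\sum_i u_i\Psi(q_i/\tau)\|$.

Let $\tau$ run through $r_0,r_0/2,\dots$, ending with the first value below $r_1$, and let $n_0$ be the number of these values. Take $\Phi$ to be a small constant times $n_0^{-1/2}\bigoplus_\tau\tau\Psi(\cdot/\tau)$. For a set $S$ attaining $|u|_e$ with $e(S)\ge r_1$, use the component with $e(S)/2<\tau\le e(S)$. If $e(S)<r_1$, the claim is trivial. ∎

**Lemma 5.** *Let $P(\nu)=1-\alpha\nu+\sum_{j=2}^s\beta_j\nu^j$ have real coefficients, and put $\beta=\max_j|\beta_j|^{2/j}$. For $0\le\eta\le1/2$,*

$$\int_1^2\log|P(\eta+\mathrm i\theta)|\,d\theta\ge\tfrac14\log(1+\alpha^2+\beta)-O(\min\{\beta,1\}+\eta).$$

*Proof.* Uniformly in $\nu_0\in\mathbb C$, we have $\int_1^2\log|\eta+\mathrm i\theta-\nu_0|\,d\theta\ge\log(1+|\nu_0|)-O(1)$. Factoring $P$ shows that the integral in the lemma is at least $\log\max\{1,|\alpha|,|\beta_2|,\dots,|\beta_s|\}-O(1)$. This proves the claim when $\beta$ exceeds a fixed positive constant.

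For small $\beta$ and $\nu=\eta+\mathrm i\theta$, use

$$|1-\alpha\nu|^2\ge(1-2\eta^2)(1+\alpha^2/2),\qquad |P(\nu)-(1-\alpha\nu)|\lesssim\beta,$$

together with $(1+\alpha^2/2)^2\ge1+\alpha^2$. ∎

## 3. The General Algorithm and Analysis of Its Steps

For a lower bound it suffices to treat $C=\mathbb R^n$. The algorithm below also makes sense in a Hilbert space.

**Algorithm 6.** Start from $x^0$. At iteration $k$, perform two steps.

*Step 1.* Choose real numbers $t^k_{ij}$, $1\le j<i\le s$, and compute

$$y^k_1=x^k,\qquad y_i^k=x^k-\sum_{j<i}t_{ij}^kf(y_j^k).$$

*Step 2.* Choose real weights $h_i^k$ and set

$$x^{k+1}=x^k-\sum_{i=1}^sh_i^kf(y_i^k).$$

No rule for these choices is imposed. A run is *$(N,T,Q)$-admissible* if

$$|t_{ij}^k|\le T,\quad |h_i^k|\le Q\quad(k<N),\qquad \|f(x^k)\|\le Q\quad(k\le N).$$

**Remark 7.** For $C=\mathbb R^n$ we have $r_\mu=\mu f$. A step along (2) is thus a step of Algorithm 6 with $s=2$ and $|t_{21}|\le\mu$. This remains true for arbitrary real $\alpha,\beta,\omega$ and any real step length. Larger $s$ allows further line search points and repeated extrapolation. If $f$ is 1-Lipschitz and $\|x^0-x^*\|\le1$, every Fejér monotone run has $\|f(x^k)\|\le1$, so the residual condition is automatic for such runs.

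### The size of a step

Consider one step and omit $k$. Let $\mathbf t=(t_{ij})$ be strictly lower triangular, and put $c=\mathbf t\mathbf 1$. Large weights may cancel when trial points nearly coincide, so we measure them as follows.

Define a symmetric function $d$ on $[s]^2$ recursively by $d(i,i)=0$ and

$$d(m+1,j)=\big\|(t_{m+1,l}-t_{jl})_{l\in[m]}\big\|_d\qquad(j\le m).$$

The right side uses only the restriction of $d$ to $[m]^2$. Set

$$a=\sum_ih_i,\qquad b=|h|_d.$$

For example, $b=|h_2t_{21}|$ when $s=2$. We write $a_k,b_k$ for the values at step $k$.

For a tuple $\varphi=(\varphi_1,\dots,\varphi_m)$ in a normed space, $\operatorname{Lip}\varphi$ now denotes its Lipschitz constant with respect to $d$. Thus $\operatorname{Lip}c\le1$.

**Lemma 8.** *Let $m\le s$ and $u\in\mathbb R^m$.*

1. *$\|\sum_iu_i(\varphi_i-\varphi_1)\|\lesssim|u|_d\operatorname{Lip}\varphi$.*
2. *The tuple $\mathbf t\varphi$, defined on $[\min\{m+1,s\}]$, vanishes at $1$ and satisfies $\operatorname{Lip}(\mathbf t\varphi)\lesssim\|\varphi_1\|+\operatorname{Lip}\varphi$.*
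3. *If $v=u(I+\sigma\mathbf t)^{-1}$, where $|\sigma|\le2$ and $\mathbf t$ is restricted to $[m]^2$, then $\|v\|_d\asymp\|u\|_d$.*

*Proof.* Part 1 is Lemma 2. Part 2 follows by applying part 1 to differences of rows of $\mathbf t$.

For part 3, apply parts 1 and 2 to $\varphi=\mathbf 1$ and to the 1-Lipschitz tuples $\varphi=d(S)\mathbf 1_S$. This gives $\|u\mathbf t\|_d\lesssim\|u\|_d$. Both $I+\sigma\mathbf t$ and its inverse are polynomials in $\mathbf t$ with bounded degree and coefficients. ∎

### A chain of large steps

Until Theorem 14, $Q$ is sufficiently large in terms of $s$, and $N\le Q$. Let $M$ be a power of $4$ depending only on $s$, fixed in the next proof. Put

$$\Lambda=\log Q,\qquad K=M^{\lceil(s+4)\log_2\Lambda\rceil},\qquad r=\lceil15\log_2Q\rceil,\qquad\mu_0=Q^{-3}.$$

Then $\Lambda^{s+4}\le K\le\Lambda^{O(1)}$. We consider only steps with

$$|t_{ij}|\le K^{-2},\qquad|h_i|\le Q. \tag{3}$$

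The general case will follow by scaling. By induction, (3) gives $d(i,j)\lesssim K^{-2}$, and hence $b\le Q$.

A *scale* is a power of $4$ in $[K^{130},Q]$. Let $\mathcal X$ be the set of powers of $M$ in $[K^{130},K^{134}N]$. There are $O(\Lambda)$ numbers of each kind.

For the map $Y\mapsto\zeta Y$ on $\mathbb C$, step $k$ is multiplication by

$$P_k(\zeta)=1-a_k\zeta+\sum_{j=2}^s\beta_{kj}\zeta^j,\qquad \beta_{kj}=(-1)^jh\,\mathbf t^{j-1}\mathbf 1.$$

Lemma 8 gives $|\beta_{kj}|\lesssim b_k$. Therefore $\hat b_k:=\max_j|\beta_{kj}|^{2/j}\lesssim1+b_k$.

**Lemma 9.** *Suppose that $N'\le N$ and*

$$\int_1^2\prod_{k<N'}|P_k(\mu_0+\mathrm i\theta X^{-1/2})|^2d\theta\le \exp(-2)\qquad\forall X\in\mathcal X. \tag{4}$$

*Then there are indices $m_1<\dots<m_r<N'$ and scales $B_1,\dots,B_r$ such that $B_i\le b_{m_i}<4B_i$ and $a_{m_i}^2\le K^2B_i$. Moreover, for $i<r$,*

$$m_{i+1}-m_i\le K^{-130}B_i,\qquad\sum_{m_i\le k<m_{i+1}}(a_k^2+b_k)\le K^3B_i. \tag{5}$$

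*Proof.* Sums without a range are over $k<N'$. Put $\ell_k=a_k^2+\hat b_k$ and $G(X)=\sum\min\{\ell_k/X,1\}$. Apply Jensen's inequality to (4), and then Lemma 5 with $\eta=\mu_0\sqrt X\le Q^{-2}$. We obtain

$$1+\sum\log(1+\ell_k/X)\lesssim\sum\min\{\hat b_k/X,1\}\le G(X)\qquad(X\in\mathcal X). \tag{6}$$

In particular $G(X)\gtrsim1$. Splitting the steps at $\ell_k=\sqrt M X$ gives

$$G(MX)\le\big(M^{-1/2}+O(1/\log M)\big)G(X).$$

Fix $M$ so that this factor is at most $1/2$. Then

$$G(KX)\le\Lambda^{-3}G(X)\qquad(X,KX\in\mathcal X). \tag{7}$$

Let $F(X)=\sum\min\{b_k,X\}$, and let $B_*$ be the least power of $K$ with $B_*\ge K^{132}N$. Both $B_*$ and $KB_*$ belong to $\mathcal X$. By (6), $XG(X)\lesssim F(X)+N$ on $\mathcal X$. Hence

$$F(B_*)\gtrsim B_*,\qquad XG(X)\lesssim F(B_*)\quad(X\in\mathcal X,\ X\le B_*).$$

Also $F(K^{130})\le K^{130}N\le F(B_*)/2$. So some power $B$ of $K$ in $[K^{130},B_*)$ satisfies

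$$F(KB)-F(B)\ge \frac{F(B_*)}{2\Lambda}.$$

Call a step *large* if $b_k>B$, and put $W=F(B_*)/(KB)$. There are at least $W/(2\Lambda)$ large steps. By (7), $1\lesssim G(K^2B)\lesssim W\Lambda^{-3}$.

Give step $k$ the cost

$$\min\Big\{\frac{a_k^2}{K^2B},1\Big\}+\frac{\min\{b_k,B\}}{K^2B}+\frac{K^{130}}B.$$

The total cost is at most $G(K^2B)+O(W/K)=O(W\Lambda^{-3})$. Cut the steps into consecutive groups, closing a group as soon as its cost reaches $1$. There are $O(W\Lambda^{-3})$ groups. Since $r=O(\Lambda)$, some group contains more than $r$ large steps.

Delete the last step of this group. What remains has cost less than $1$. Its first $r$ large steps, with $B_i\ge B$ determined by $B_i\le b_{m_i}<4B_i$, have the required properties. ∎

## 4. The Hard Mapping and the Lower Bound

We first construct a map $g$ on a Hilbert space. It is assembled from oscillators and cells. From now on, the symbols in (2) no longer have their earlier meaning.

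**Oscillators.** An oscillator is one of the complex-valued functions $Y$ of the state specified below. It has a frequency $\xi>0$, an eigenvalue $\zeta$ and a threshold $A>0$. Its *signal* is

$$\psi=\min\{|Y|/A,1\}\,(Y/|Y|)^{\Omega},\qquad\Omega=\lceil\Lambda/\xi\rceil,$$

with $\psi=0$ at $Y=0$. The signal is $(\Omega/A)$-Lipschitz in $Y$.

**Roots.** Take the Gauss quadrature rule on $[1,2]$ with $sN+1$ nodes. For each node $\theta$ and each $X\in\mathcal X$, introduce a coordinate $Y\in\mathbb C$ with

$$g_Y=\zeta Y,\qquad\xi=\theta X^{-1/2},\qquad\zeta=\mu_0+\mathrm i\xi,\qquad A=Q^{-3}.$$

These oscillators are the *roots*. There are at most $Q^2$ of them, and each has $\xi\ge Q^{-1}$. If $\theta$ has quadrature weight $\omega_\theta$, the initial value of $Y$ is $(\omega_\theta/|\mathcal X|)^{1/2}$. All other coordinates start at zero, so $\|x^0\|=1$.

**Cells.** A cell has a scale $B$ and receives the signal $\psi$ of one oscillator. Put

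$$L=K^5\sqrt B,\qquad\lambda=1/L,\qquad\mu=K^{47}/B,\qquad n_B=L+\lceil1/\mu\rceil.$$

Its state is a square-summable sequence of *blocks* $(z_l,w_l)\in\mathcal H\times\mathbb R^{n_B}$, $l\ge1$.

Take $U$ from Lemma 3. Take $\Phi$ from Lemma 4 with $r_0=K^{-1}$ and $r_1=Q^{-2}$, so that $\gamma\asymp\Lambda^{-1/2}$. Choose 1-Lipschitz functions from $[0,\infty)$ to $[0,1]$ such that

- $\chi_1=1$ on $[0,2]$ and $\chi_1=0$ on $[3,\infty)$;
- $\chi_2=1$ on $[2,6]$ and $\chi_2=0$ outside $(1,7)$;
- $\chi_3=0$ on $[0,3]$ and $\chi_3=1$ on $[6,\infty)$.

With an empty minimum equal to $1$, define

$$\vartheta_l=|\psi|\,\chi_1(\|z_l\|)\min_{l'<l}\chi_3(\|z_{l'}\|),$$

$$D_l=\epsilon_0U(z_l)\big(\vartheta_l\Phi(z_l,\psi),\ \chi_2(\|z_l\|)\Phi(z_l,0)\big).$$

Let $\Pi$ be the projection onto the ball of radius $10$, applied blockwise. Then $D=(D_l)$ depends only on $(\Pi z,\psi)$. At each state at most one $\vartheta_l$ is nonzero. The second component acts block by block and vanishes near $0$. Consequently, for a small absolute constant $\epsilon_0$,

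$$\|\Delta D\|\le\tfrac14\big(\|\Delta\Pi z\|+|\Delta\psi|\big), \tag{8}$$

where $\Delta$ denotes the difference between the values at two states.

Index the entries of $w_l$ cyclically by $p=1,\dots,n_B$. Put $q_p=\exp(-\lambda)$ for $p\le L$ and $q_p=\exp(1/\lceil1/\mu\rceil)$ for $p>L$. Then $q_p\le1+2\mu$. The products $\sigma_p=q_1\cdots q_p$ lie in $[\exp(-1),1]$, and $\sigma_{n_B}=1$. On the cell, define

$$\begin{aligned}g_{z_l}&=\Pi z_l-D_l+\lambda z_l,\\ g_{w_{l,p}}&=(1+3\mu)w_{l,p}-q_pw_{l,p-1}-\tfrac12\lambda^{3/2}\sigma_p\|z_l\|\,\mathbf 1_{p\le L}.\end{aligned} \tag{9}$$

**Oscillators of a cell.** Put $J=\lfloor\lambda n_B/(2\pi)\rfloor$ and $\delta=K^{-11}$. Since $\lambda/\mu\ge K^{13}$, we have $\delta J\ge1$. For each block $(z,w)$ and each integer $j\in[\delta J,J)$, set

$$\xi=\frac{2\pi j}{n_B},\qquad\zeta=1+3\mu-e^{-\mathrm i\xi},\qquad\hat w=\frac{\sum_pe^{-\mathrm ip\xi}w_p/\sigma_p}{\frac12\lambda^{3/2}\sum_{p\le L}e^{-\mathrm ip\xi}}.$$

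The corresponding oscillator and threshold are

$$Y=(\lambda-\zeta)\hat w+\|z\|,\qquad A=\frac{B}{16K}.$$

By (9), $\widehat{g_w}=\zeta\hat w-\|z\|$. Therefore

$$(\lambda-\zeta)\widehat{g_w}+\lambda\|z\|=\zeta Y. \tag{10}$$

We have $\delta\lambda/2\le\xi\le\lambda$, and hence $\xi A\ge K^{-17}\sqrt B/32\ge K^{47}$. All oscillators, including the roots, satisfy

$$\xi\le K^{-1},\qquad|\zeta-\mathrm i\xi|\le\xi/K. \tag{11}$$

**The tree.** Attach to every root one cell of each scale. These cells have depth $1$ and weight $\rho=Q^{-6}$.

Given a cell of depth less than $r$ and weight $\rho$, attach to each of its oscillators one cell of each scale. These are its *children*. Their weight $\rho'$ is defined by

$$(\rho')^2=\frac{2\rho^2}{\delta J}, \tag{12}$$

where $J$ belongs to the parent. The state space is the separable Hilbert space with

$$\|x\|^2=\sum_{\text{roots}}|Y|^2+\sum_{\text{cells}}\rho^2\|(z,w)\|^2.$$

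**Lemma 10.** *The map $g$ is strongly monotone and $O(1)$-Lipschitz, and $g(0)=0$.*

*Proof.* The equality $g(0)=0$ is immediate. Since $\|D_l\|\le1$ and $D_l=0$ for $\|z_l\|\ge7$, the vector $V=\Pi z-D$ equals $\Pi(z-D)$. By (8), $\|\Delta D\|\le(\|\Delta V\|+|\Delta\psi|)/3$. Firm nonexpansiveness of $\Pi$ gives

$$\langle\Delta V,\Delta z\rangle\ge\|\Delta V\|^2-\|\Delta V\|\,\|\Delta D\|\ge-|\Delta\psi|^2.$$

For one block, the linear part of $g_w$ contributes at least

$$\sum_p\Big(1+3\mu-\frac{q_p+q_{p+1}}2\Big)(\Delta w_p)^2\ge\mu\|\Delta w\|^2+\frac\lambda4\sum_{p\le L}(\Delta w_p)^2.$$

The term containing $\|z\|$ contributes at least $-\frac\lambda4\big(\|\Delta z\|^2+\sum_{p\le L}(\Delta w_p)^2\big)$. Adding the contribution $\lambda\|\Delta z\|^2$, we obtain for a whole cell, before weighting,

$$\langle\Delta g,\Delta(z,w)\rangle\ge\mu\|\Delta(z,w)\|^2-|\Delta\psi|^2,\qquad\|\Delta g\|\lesssim\|\Delta(z,w)\|+|\Delta\psi|. \tag{13}$$

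The denominator of $\hat w$ has modulus at least $\sqrt\lambda/4$. By Parseval's identity, the oscillators of a cell satisfy $\sum|\Delta Y|^2\lesssim J\|\Delta(z,w)\|^2$. Also $\Omega/A\lesssim\Lambda K^{17}B^{-1/2}$. Thus

$$\sum_{\text{children}}(\rho')^2|\Delta\psi|^2\le O(\Lambda^3K^{45}/B)\,\rho^2\|\Delta(z,w)\|^2\le\frac\mu2\rho^2\|\Delta(z,w)\|^2.$$

For the cells attached to a root, the corresponding sum is at most $O(\Lambda^3Q^{-4})|\Delta Y|^2\le\frac12\mu_0|\Delta Y|^2$. Now sum (13) with the weights $\rho^2$ and add the roots. This shows that $g$ maps the space into itself, is $O(1)$-Lipschitz, and is $(\mu_0/2)$-strongly monotone. ∎

In the next two lemmas we consider one step for $g$ satisfying (3), from an arbitrary state. A subscript $i$ denotes the value at the trial point $y_i$. We drop the block index and write $g_i$ for the $z$-component of $g(y_i)$ in the block under consideration.

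**Lemma 11.**

1. *Every signal has $\operatorname{Lip}\psi\le\Lambda^2$. If $|Y_1|\ge2A$, then $|\psi_1|=1$ and*

$$\operatorname{Lip}(\psi+\mathrm i\Lambda\psi_1c)\lesssim\Lambda/K. \tag{14}$$

2. *If $\|z_1\|\le11$, then $\|z_i\|\le12$, $\|g_i\|\le11$, and the tuples $(z_i)$ and $(g_i)$ have Lipschitz constants $O(\Lambda^2)$. If $\|z_1\|>11$, then each $z_i$ is a positive multiple of $z_1$ with norm above $10$, and $g_i=(10+\lambda\|z_i\|)z_1/\|z_1\|$.*
3. *Every oscillator has $\operatorname{Lip}Y\lesssim\xi|Y_1|+\Lambda^2$.*

*Proof.* We use induction on the depth. Suppose a cell receives a signal with $\operatorname{Lip}\psi\le\Lambda^2$.

The norm bounds and the assertion for $\|z_1\|>11$ follow from (3) and (9), by induction on $i$. In the latter blocks $\Pi z_i$ is constant. For the other blocks, apply (8) and Lemma 8(2) alternately on $[1],[2],\dots,[s]$. Here we use the blockwise form of (8), which is immediate from the definition of $D$:

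$$\|\Delta D_l\|\lesssim\sup_{l'}\|\Delta\Pi z_{l'}\|+|\Delta\psi|.$$

This gives the bound $O(\Lambda^2)$ uniformly over the blocks and proves part 2 for this cell.

Put $R_i=\|z_i\|$ and $E=R-R_1\mathbf 1+\lambda\mathbf tR$. If $R_1>11$, then $E=-10c$. Otherwise part 2 applies. In both cases $E_1=0$ and $\operatorname{Lip}E\lesssim\Lambda^2$. By (10), each oscillator of the block satisfies

$$Y=Y_1\mathbf 1-\zeta\mathbf tY+E.$$

A root satisfies the same identity with $E=0$, which starts the induction. Inverting $I+\zeta\mathbf t$ and using Lemma 8(2) proves part 3. Since $\operatorname{Lip}E\le\xi A/K$, the identity and (11) also give

$$\operatorname{Lip}(Y+\mathrm i\xi Y_1c)\lesssim\frac\xi K\max\{|Y_1|,A\}. \tag{15}$$

If $|Y_1|\le2A$, it follows that $\operatorname{Lip}\psi\lesssim\Omega\xi\lesssim\Lambda$.

If $|Y_1|\ge2A$, then $|Y_i/Y_1-1|\lesssim\xi K^{-2}$, so $\psi_i=\psi_1\exp(\mathrm i\Omega\arg(Y_i/Y_1))$. By (15), the tuple $\Omega\arg(Y/Y_1)+\Lambda c$ has Lipschitz constant $O(\Lambda/K)$. The exponent has size $O(\Lambda K^{-2})$, so linearizing the exponential gives (14).

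In both cases $\operatorname{Lip}\psi=O(\Lambda)\le\Lambda^2$. The induction therefore closes with constants independent of the depth. ∎

Define the *impulse* of a block at step $k$ by

$$\kappa_k=\Big\|\sum_ih_i(g_i-g_1)\Big\|\quad\text{if }\|z_1\|\le11,\qquad\kappa_k=0\quad\text{otherwise}.$$

Lemmas 8 and 11 give $0\le\kappa_k\lesssim\Lambda^2b_k$.

A cell of scale $B$ is *triggered at step $k$* if $B\le b_k<4B$ and its input oscillator satisfies $|Y(x^k)|\ge2A$. The next lemma is the central estimate. It makes no assumption about the state of the cell.

**Lemma 12.** *A cell of scale $B$ triggered at step $k$ has a block with $\|z(x^k)\|\le6$ and $\kappa_k\ge B/K$.*

*Proof.* Take the first block with $\|z_1\|\le6$. It exists by square summability. We distinguish two cases.

- If $\|z_1\|\le2$, then $\vartheta=1$ at $x^k$. Put $\iota=1$ and $e(i,j)=\|(z_i,\psi_i)-(z_j,\psi_j)\|$.
- If $2<\|z_1\|\le6$, then $\chi_2(\|z_1\|)=1$. Put $\iota=0$ and $e(i,j)=\|z_i-z_j\|$.

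In both cases $e(i,j)=O(\Lambda^2K^{-2})\le K^{-1}$, and $g_i=(1+\lambda)z_i-D_i$.

Let $\bar D_i$ be obtained from $D_i$ by freezing $U$, $\vartheta$ and $\chi_2$ at their values at $x^k$. These factors have Lipschitz constants $O(\Lambda^2)$, and hence variation $O(\Lambda^2K^{-2})$. The values of $\Phi$ are bounded by $K^{-1}$ and have Lipschitz constant $O(\Lambda^2)$. Therefore

$$D_1=\bar D_1,\qquad\operatorname{Lip}(D-\bar D)\lesssim\Lambda^2/K.$$

Let $m\le s$ and $u\in\mathbb R^m$. Put

$$v=u(I+(1+\lambda)\mathbf t)^{-1},\qquad\mathcal E=\frac{\Lambda^2}K\|u\|_d+Q^{-2}\sum_i|u_i|.$$

From $z_i=z_1-\sum_jt_{ij}g_j$ and Lemma 8,

$$\sum_iu_ig_i=(1+\lambda)v([m])z_1-\sum_iv_i\bar D_i+O(\mathcal E). \tag{16}$$

Lemma 4 gives

$$\Big\|\sum_iv_i\bar D_i\Big\|\ge\epsilon_0\gamma|v|_e-O(\mathcal E). \tag{17}$$

We claim that the two main terms in (16) cannot cancel, in the sense that

$$\gamma\|v\|_e\lesssim\Big\|\sum_iu_ig_i\Big\|+\iota|u([m])|+\mathcal E. \tag{18}$$

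If $\iota=0$, those terms are orthogonal by Lemma 3, and (18) follows.

If $\iota=1$, Lemma 2 and (14) give $\Lambda|\sum_iv_ic_i|\lesssim|v|_e+\mathcal E$. Since $u([m])=v([m])+(1+\lambda)\sum_iv_ic_i$, we have

$$|v([m])|\le|u([m])|+O(|v|_e/\Lambda+\mathcal E).$$

Now $\gamma\asymp\Lambda^{-1/2}$ is much larger than $\Lambda^{-1}$. Substituting this bound and (17) into (16) proves (18).

Next we prove, by induction on $m$, that

$$\gamma^{m-1}d(i,j)\lesssim e(i,j)+Q^{-2}\qquad(i,j\in[m]). \tag{19}$$

This is trivial for $m=1$. If it holds for $m$, Lemma 8(3) gives $\gamma^{m-1}\|u\|_d\lesssim\|v\|_e+Q^{-2}\sum|u_i|$. Insert this into (18). Since $\Lambda^2/K\le\Lambda^{-s-2}$, the first term of $\mathcal E$ can be absorbed, and

$$\gamma^m\|u\|_d\lesssim\Big\|\sum_iu_ig_i\Big\|+\iota|u([m])|+Q^{-2}\sum_i|u_i|. \tag{20}$$

For $m<s$ and $j\le m$, take $u=(t_{m+1,l}-t_{jl})_{l\in[m]}$. Then $\|u\|_d=d(m+1,j)$ and $\sum u_ig_i=z_j-z_{m+1}$. By (14),

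$$\iota|u([m])|=\iota|c_{m+1}-c_j|\le e(m+1,j)+O(K^{-1})\,d(m+1,j).$$

Thus (20) yields (19) for $m+1$.

Finally, apply (20) with $m=s$ and $u=h-(a_k,0,\dots,0)$. Here $u([s])=0$ and $\|u\|_d=b_k$, so $\gamma^sb_k\lesssim\kappa_k+Q^{-1}$. Hence $\kappa_k\ge B/K$. ∎

**Lemma 13.** *Let $m_1,\dots,m_r$ be as in Lemma 9. Suppose a cell of depth less than $r$ is triggered at $m_i$, where $i<r$. Then at least $\delta J$ of its children are triggered at $m_i$ or at $m_{i+1}$.*

*Proof.* Write $m=m_i$, $m'=m_{i+1}$, $B=B_i$ and $Z=B/K$. Sums over $k$ range over $m\le k<m'$. Follow the block given by Lemma 12. By (5) and the Cauchy–Schwarz inequality,

$$\sum|a_k|\le K^{-63}B,\qquad\lambda^2\sum(a_k^2+b_k)\le K^{-7},\qquad\kappa_m\ge Z,\qquad\sum\kappa_k\le K^5Z. \tag{21}$$

Consider one of these steps and an oscillator of the block. Let $R_j=\|z_j\|$ at the trial points, and let a plus sign denote the value after the step. By (10),

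$$Y^+=Y_1-\zeta\sum_jh_jY_j+\Big(R^+-R_1+\lambda\sum_jh_jR_j\Big). \tag{22}$$

We claim that the expression in parentheses is $\kappa_k+O(1+|a_k|+\lambda\Lambda^2b_k)$.

If $R_1\le11$, this follows from Lemma 11(2) and

$$z^+=z_1-a_kg_1-\sum_j h_j(g_j-g_1).$$

If $R_1>11$, then $R^+=|R_1-\lambda\sum h_jR_j-10a_k|$ and $\operatorname{Lip}R\lesssim1+\lambda R_1$. By (21),

$$R_1-\lambda\sum_j h_jR_j=(1-\lambda a_k)R_1+O\big(\lambda b_k(1+\lambda R_1)\big)\ge-O(\lambda b_k).$$

The claim follows in this case too, with $\kappa_k=0$.

Using Lemma 11(3) in (22), we obtain

$$Y(x^{k+1})=\big(1-a_k\zeta+O(\lambda^2b_k)\big)Y(x^k)+\kappa_k+O(1+|a_k|+\lambda\Lambda^2b_k).$$

By (5) and (21), the additive errors sum to $O(K^{-62}Z)$. We also have $|\zeta-\mathrm i\xi|\lesssim\mu$ and $\mu\sum|a_k|\le K^{-16}$. Hence the product of the multipliers over any subinterval equals

$$\exp\Big(-\mathrm i\xi\sum a_k\Big)\big(1+O(K^{-7})\big),$$

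with the sum taken over that subinterval. Put

$$\tau_k=\sum_{k<k'<m'}a_{k'},\qquad S(\xi)=\sum_k\kappa_ke^{-\mathrm i\xi\tau_k}.$$

Solving the recurrence gives

$$|Y(x^{m'})|+2|Y(x^m)|\ge|S(\xi)|-O(Z/K^2). \tag{23}$$

The numbers $\tau_k$ need not be ordered, because $a_k$ may be negative. However, all $\kappa_k$ are nonnegative. The Fejér kernel $\sum_{|j|<J}(1-|j|/J)e^{\mathrm ij\theta}$ is nonnegative for every real $\theta$ and equals $J$ at $0$. Expanding the square therefore gives

$$\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)\Big|S\Big(\frac{2\pi j}{n_B}\Big)\Big|^2\ge J\kappa_m^2\ge JZ^2.$$

Since $|S|\le K^5Z$, at least $\frac34K^{-10}J$ of these indices satisfy $|S|\ge Z/2$. At most $3\delta J$ indices have $|j|<\delta J$, and $|S|$ is even. So at least $\delta J$ indices in $[\delta J,J)$ satisfy $|S|\ge Z/2$.

For each of them, (23) gives $\max\{|Y(x^m)|,|Y(x^{m'})|\}\ge Z/8=2A$. The child of scale $B_i$ or $B_{i+1}$ attached to this oscillator is then triggered at $m$ or $m'$, respectively. ∎

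We now drop the standing assumptions on $N$ and $Q$.

**Theorem 14.** *For every $s\ge2$ there is a constant $C_s$ with the following property. Let $N\ge2$ be an integer and let $T,Q\ge2$. There exist $n$, a monotone 1-Lipschitz map $f:\mathbb R^n\to\mathbb R^n$ whose only zero is $0$, and a unit vector $x^0$, such that every $(N,T,Q)$-admissible run of Algorithm 6 from $x^0$ satisfies*

$$\min_{0\le k\le N}\|f(x^k)\|\ge\frac1{T\sqrt N\,\log^{C_s}(NTQ)}.$$

*Proof.* **The normalized case.** First let $Q$ be large and $N\le Q$. Consider a run for $g$ that satisfies (3) and $\|g(x^k)\|\le Q$ for $k\le N$. We show that

$$\|g(x^k)\|>\epsilon:=K^{-68}N^{-1/2}\qquad(k\le N). \tag{24}$$

Suppose not. Let $N'\le N$ be the first index at which the root part of $g$ has norm at most $\epsilon$. The quadrature rule is exact up to degree $2sN+1$. Hence the integral in (4) is at most $|\mathcal X|X\epsilon^2\le\exp(-2)$, and Lemma 9 provides $m_1<\dots<m_r<N'$.

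By minimality of $N'$, some root has $|Y(x^{m_1})|\ge\epsilon/Q\ge2Q^{-3}$. So a cell of depth $1$ is triggered at $m_1$.

By Lemma 13 and (12), for every $j\le r$ there is a finite family of cells of depth $j$, each triggered at one of $m_1,\dots,m_j$, with

$$\sum\rho^2\ge2^{j-1}Q^{-12}.$$

If a cell is triggered at $m_i$, the block from Lemma 12 satisfies

$$\|z(x^{m_i+1})\|\ge B_i/K-6-11K\sqrt{B_i}>11.$$

It contributes at least $100\rho^2$ to $\|g(x^{m_i+1})\|^2$. Taking $j=r$ gives

$$rQ^2\ge\sum_{i=1}^r\|g(x^{m_i+1})\|^2\ge100\cdot2^{r-1}Q^{-12}\ge50Q^3.$$

This is impossible for large $Q$, so (24) holds.

**Scaling.** For general $N,T,Q$, perform the construction with $Q'=\max\{(NTQ)^2,Q_0\}$, where $Q_0$ is large in terms of $s$. Let $L_0\ge1$, with $L_0=O(1)$, be a Lipschitz constant of $g$, and put

$$f=\frac{g}{L_0K^2T}.$$

An admissible run for $f$ is a run for $g$ satisfying (3). Its residuals for $g$ are at most $L_0K^2TQ\le Q'$. By (24),

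$$\min_{k\le N}\|f(x^k)\|>\epsilon':=\frac1{L_0K^{70}T\sqrt N}.$$

Since $K\le(\log Q')^{O(1)}$ and $\log(NTQ)>2$, this is the stated bound for a suitable $C_s$.

**Finite dimension.** Choose increasing finite-dimensional subspaces $E_n$ that contain $x^0$ and have dense union. The maps $f_n=\Pi_{E_n}f|_{E_n}$ are strongly monotone and 1-Lipschitz, and they vanish at $0$.

Suppose every $f_n$ had an admissible run with some residual at most $\epsilon'$ by iteration $N$. The coefficients of these runs lie in one compact set, so they converge along a subsequence. If $u_n\in E_n$ and $u_n\to u$, then $f_n(u_n)\to f(u)$. By induction, all trial points and iterates converge along the subsequence. The limit is an admissible run for $f$ with some residual at most $\epsilon'$, a contradiction. Hence some $f_n$ has the required property. ∎

**Corollary 15.** *For every $s\ge2$ there are a monotone 1-Lipschitz map $f$ on $\ell^2$ with $f(0)=0$, and a point $x^0$ with $\|x^0\|\le1$, having the following property. Consider any run of Algorithm 6 from $x^0$ in which the $t^k_{ij}$ are bounded and the weights and residuals grow at most polynomially in $k$. Then, for all sufficiently large $k$,*

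$$\|f(x^k)\|\ge k^{-1/2}(\log k)^{-2C_s-3}.$$

*Proof.* For $j\ge2$, take $f_j$ and $x_j^0$ from Theorem 14 with $(N,T,Q)=(2^j,j,2^{j^2})$. Let $f=\bigoplus_jj^{-1}f_j(j\,\cdot)$ and $x^0=(x_j^0/j)_j$.

For large $j$, the $j$th component of the run, multiplied by $j$, is admissible for $f_j$. Thus for $2^{j-1}<k\le2^j$,

$$\|f(x^k)\|\ge j^{-2}2^{-j/2}(2j^2)^{-C_s},$$

which gives the claim. ∎

## 5. Examples

The following known results show that the exponent $1/2$ is sharp, and that both nonlinearity and absence of memory matter. Throughout, $f$ is monotone and 1-Lipschitz, and has a zero within distance $1$ of $x^0$.

**Example 16.** The choice $t_{21}=h_2=1/2$, with all other coefficients zero, is the extragradient method. Its runs are $(N,2,2)$-admissible and satisfy $\|f(x^N)\|=O(N^{-1/2})$ [7, 8]. Hence, for fixed $s$, the optimal worst-case exponent of admissible runs is exactly $1/2$ whenever $T=N^{o(1)}$ and $\log Q=N^{o(1)}$.

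**Example 17.** For affine $f$,

$$x-\eta f(x-\tau f(x))=x-\eta(1-\tau)f(x)-\eta\tau f(x-f(x)).$$

Thus a long extragradient step is also a step with $t_{21}=1$ and a negative weight on $f(x)$. The schedules of [11, Theorem 3] become runs of Algorithm 6 with residual $O(k^{-1+\epsilon})$ on every skew-symmetric affine problem.

Their weights grow at most polynomially. Indeed, $\zeta\prod_{j<k}P_j(\zeta)$ is uniformly bounded on $[-\mathrm i,\mathrm i]$. Markov's inequality then bounds $\sum_{j<k}\eta_j$ and $\sum_{j<k}\eta_j\tau_j$ by powers of $k$. So no skew-symmetric affine map can replace the map in Corollary 15.

**Example 18.** If the vector $x^0-x^k$ may also enter the combinations, the anchored extragradient method [9] attains $O(N^{-1})$ with two evaluations per step and bounded coefficients. One stored vector thus gives a better exponent than any admissible choice of coefficients with $s$ and $T$ fixed and $Q$ polynomial.

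## 6. Conclusion

We have shown that no real combination of a fixed number of nearby operator values improves the worst-case residual exponent $1/2$ on monotone Lipschitz problems, provided that the weights and intermediate residuals are at most $\exp(N^{o(1)})$. This holds even when the combination is chosen with complete knowledge of the problem. It covers the directions (2) with coefficients of either sign and bounded $\mu$.

The theorem leaves open what signed combinations can achieve with distant trial points or with exponentially large intermediate residuals. It also does not decide whether a logarithmic gain over the extragradient method is possible.
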